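# Limits to the composition of conformant finite-state systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-Based Design replaces components of a verified feedback loop by conformant ones, and Abbas and Fainekos asked how well the new loop conforms to the old one. We determine the worst case for finite nondeterministic transition systems with unit-time transitions, when the new controller conforms to the old one within one time unit. In hybrid time, conformance of the loops is undecidable, and a finite conformance degree has no computable bound in terms of their size. This holds even if the controllers approximately simulate each other, the plant is a pure delay, and errors in the jump count are tolerated. If only real time is measured, the largest finite degree between $n$-state loops is $n^2/4+O(n)$ without an external input and $2^{2^{\Theta(n)}}$ with one. Both orders are attained with zero gain around the loop. As a by-product, finiteness of Rosenmann's distance between timed automata is undecidable.

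## I. Introduction

The controller that is deployed is rarely the one that was verified, since later design steps shift its outputs in value and in time. Conformance [2] measures these changes by a pair $(\tau,\varepsilon)$. Each output sample of either system must occur in the other, up to an error $\varepsilon$, within $\tau$ time units. The samples need not occur in the same order.

Abbas and Fainekos [1] asked whether a feedback loop remains conformant when its controller is replaced by a conformant one, and with what degree. Their sufficient condition has two ingredients: a space-time approximate simulation between the components, and a small-gain condition that they note is hard to check. Their conclusion is that the loop is as precise in time as its components.

One might hope to improve this in two ways. The first is to replace the small-gain condition by a checkable condition that is also necessary. The second is to assume only conformance of the components, at a moderate cost in precision. We find the limits of both for finite nondeterministic systems with unit-time transitions. If the new controller conforms to the old one within one time unit, and both loops have at most $n$ states, the worst case is as follows.

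| Measure of time | External input | Largest finite timing degree |
|---|---|---|
| hybrid time | none | no computable bound in $n$ |
| real time | none | $n^2/4+O(n)$ |
| real time | allowed | $2^{2^{\Theta(n)}}$ |

Section II gives the definitions. Section III proves the first row and shows that, in hybrid time, no decidable condition is both necessary and sufficient. Section IV proves the other rows. Its upper bounds hold for arbitrary pairs of finite systems. In the worst case, therefore, conformance of the controllers does not improve the order of the bound, even at zero loop gain.

**Notation.** We write $|T|$ for the number of reachable states of $T$, $|\rho|$ for the length of an execution, and $\oplus$ for addition modulo 2. Intervals consist of integers.

## II. Conformance of finite Open Metric Transition Systems

### A. Systems and conformance

A *system* has a finite state set, one initial state, a finite input alphabet, and an output map from states to a metric space. Its transitions $q\xrightarrow{u,\chi}q'$ may be nondeterministic. Each reads an input $u$, lasts one time unit, and ends with a jump if the flag $\chi\in\{0,1\}$ equals 1. These systems are a special case of the Open Metric Transition Systems of [1]. A system has *no input* if its input alphabet is a singleton. It is *non-blocking* if every state has a transition for every input.

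An *execution* $\rho$ is a finite path from the initial state. Its *point* at time $t\in[0,|\rho|]$ has an output and a hybrid time $(t,j)$, where $j$ counts the jumps so far. We compare hybrid times using one of

$$
d_R=|t-t'|,\qquad d_P=\max(|t-t'|,|j-j'|),\qquad
d_H=\begin{cases}|t-t'|&j=j',\\ \infty&j\ne j'.\end{cases}
$$

Thus $d_R$ measures real time, $d_H$ measures hybrid time, and $d_P$ tolerates errors in both coordinates. Fix $\varepsilon\ge0$ for the rest of the paper.

**Definition 1 (Conformance).** Let $x\in\{R,P,H\}$. Two executions are *$\tau$-close under $d_x$* if

- (a) the input word of one is a prefix of the input word of the other, and
- (b) each point of either execution has a *partner* in the other, at $d_x$-distance at most $\tau$ and output distance at most $\varepsilon$.

The *timing degree* $\delta_x(A,B)$ is the least integer $\tau\ge0$ such that every execution of $A$ is $\tau$-close to some execution of $B$. It is $\infty$ if no such integer exists.

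This is the conformance of [1] under a common input signal, with initial points included. Clearly $\delta_R\le\delta_P\le\delta_H$. In our examples, distinct outputs are placed more than $\varepsilon$ apart, so partners have equal outputs.

If two executions are $\tau$-close under $d_H$, their $j$-th jump times satisfy

$$|t_j-t'_j|\le\tau. \tag{1}$$

Indeed, the first point with count $j$ in either execution has a partner with count $j$, and that partner cannot precede the other execution's $j$-th jump. So comparing all earlier jump times as well, as the label metric of [1, Sec. II-D] does, gives the same notion of closeness.

### B. Feedback interconnection

In the loop $T_1\circ T_2$, the controller $T_1$ and the plant $T_2$ move simultaneously, with the same flag $\chi$. Each reads the output of the other's current state. The controller may also read an external input, which is then the input of the loop. The loop outputs the pair of component outputs, with the maximum metric.

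In all our examples, the controller is non-blocking and outputs a pair $(z,y)$, where $z$ is a bit. The plant is always the *two-step delay* $\Delta$, which accepts both flags and outputs

$$v_0=v_1=1,\qquad v_t=z_{t-2}\quad(t\ge2).$$

### C. Problem formulation

Suppose that $\delta_H(T_1,T_3)\le1$. Can we decide whether $\delta_x(T_1\circ T_2,T_3\circ T_2)$ is finite? When it is finite, how large can it be?

## III. Compositionality in hybrid time

For a deterministic two-counter machine $M$ started with empty counters, let $S(M)\in\mathbb N\cup\{\infty\}$ be the supremum of the sum of its counters.

Following [1], a *$(1,0)$-simulation* is a relation that contains the pair of initial states, relates only states with equal outputs, and lets each transition be answered by one that leads to related states. The answer must read the same input, with jump and end times that differ by at most 1.

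**Theorem 1.** From $M$ one can construct controllers $T_1,T_3$ without external input such that:

- (a) $\delta_H(T_1,T_3)\le1$ and $\delta_H(T_3,T_1)\le1$. There is also a $(1,0)$-simulation in each direction, when each three-step response defined below is taken as one transition.
- (b) The loops $A=T_1\circ\Delta$ and $B=T_3\circ\Delta$ satisfy
$$\delta_H(A,B)=S(M),\qquad \frac{S(M)-3}{5}\le\delta_P(A,B)\le S(M).$$

The mechanism is as follows. The nominal controller answers each request after two steps, while its replacement takes one, two or three. In open loop these errors do not add up, because the input determines when requests occur. In closed loop each answer causes the next request, so the accumulated error acts as a counter. We control this counter with a weighted monitor, whose tests for cheating are adapted from [4].

### A. The monitor

Draw $M$ as a graph with edge labels $\mathrm{inc}_c,\mathrm{dec}_c,\mathrm{zero}_c$, for $c=1,2$. A conditional instruction gives one $\mathrm{dec}_c$ edge and one $\mathrm{zero}_c$ edge. Add vertices $e_0,e_1,e_2$ and the following edges:

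- from $e_0$ and from each original vertex, edges $\mathrm{dec}_1,\mathrm{dec}_2$ to $e_0$ and an edge $\mathrm{zero}_1$ to $e_1$;
- an edge $\mathrm{zero}_2$ from $e_1$ to $e_2$;
- an edge $\#$ from $e_2$ to the initial vertex.

Call this the *program graph*. Cutting a path from the initial vertex after each $\#$ divides it into *rounds*. A round is *complete* if it ends with $\#$. It is *legal* if, starting from empty counters, all its decrements occur at positive values and all its zero tests occur at zero.

Along a legal prefix of a round, the counter sum is at most $S(M)$. For each integer $s\le S(M)$, some complete legal round reaches a sum of at least $s$: follow $M$, then empty the counters.

The monitor reads the edge labels and assigns them weights.

| Mode | $\mathrm{inc}_c$ | $\mathrm{dec}_c$ | $\#$ | Optional accusation |
|---|---|---|---|---|
| track (both $c$) | $+1$ | $-1$ | $0$ | none |
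| $N_c$ | $+1$ | $-1$ | $+1$ | on $\mathrm{dec}_c$, weight $0$ instead |
| $P_c$ | $-1$ or $0$ | $+1$ | $+1$ | on $\mathrm{zero}_c$, weight $+1$ instead |
| rest | $0$ | $0$ | $0$ | none |

Unlisted letters have weight 0. On the first letter of each round, the monitor chooses one of the modes track, $N_1,N_2,P_1,P_2$. It keeps that mode for the round unless it makes an accusation, after which it rests until the round ends. Every mode has a move on every letter.

**Lemma 1.**

- (i) Every path from the initial vertex has a monitor run whose partial sums of weights all have absolute value at most $S(M)$.
- (ii) On a complete legal round, the tracking run has total weight 0, and its partial sums equal the counter sums. Every other run has total weight at least 1.

*Proof.* (i) On a legal round, use track. On any other round, consider the first illegal letter.

If it is $\mathrm{dec}_c$ at value 0, use $N_c$ and accuse that letter. The partial sums equal counter $c$ until then, and equal 0 afterwards.

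If it is $\mathrm{zero}_c$ at a value $h\ge1$, use $P_c$, give weight 0 to exactly $h-1$ of the preceding increments of $c$, and accuse that letter. Before the accusation, the partial sum is the number of these increments seen so far minus the value of counter $c$. This lies in $[-S(M),S(M)]$ and ends at $-1$. The accusation returns it to 0.

Every complete round now has total weight 0, so the bounds hold along the whole path.

(ii) Both counters end at 0, which gives the claim about track. In mode $N_c$ the partial sum equals counter $c$, so it is at least 1 when a legal decrement is accused. In mode $P_c$ it is at least the negative of counter $c$, so accusing a legal zero test brings it to at least 1. Without an accusation, both modes reach $\#$ with a nonnegative sum and then add 1. ∎

### B. Proof of Theorem 1

*The controllers.* Let $G_1$ be the program graph, with each node also recording the last letter read (initially $\#$) and the number of letters read modulo 3. These two items form the node's *display*. All edges of $G_1$ have weight 0. Let $G_3$ be the product of $G_1$ with the monitor, carrying the monitor's weights. In both graphs, add at every node a *waiting loop* of weight 0 that reads no letter.

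The controller $T_i$ holds a node of $G_i$ and a bit $z$, initially 0. It outputs $z$ and the display. It starts idle, and stays idle without jumping while it reads $v\ne z$.

When it is idle and reads $v=z$, it chooses an outgoing edge, of weight $\omega\in\{-1,0,1\}$, and performs a *response*. This consists of the current transition and two more, on which the input is ignored. Only transition number $2+\omega$ of the response is a jump. At that jump, $z$ flips and the node moves along the chosen edge. After the third transition the controller is idle again.

*Part (a).* Relate two idle states if they have the same $z$ and the node of $G_3$ projects to the node of $G_1$. Every edge of $G_3$ projects to an edge of $G_1$. Every edge of $G_1$ lifts, since the monitor always has a move. Corresponding responses last three steps, jump at most one step apart, and end in related states. This gives both simulations.

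Given an execution of one controller, complete its last response and match it in this way. The outputs agree at equal jump counts, and the jump times differ by at most 1. Cut the matching execution at a partner of the original last point. For each jump count, the two time intervals now have endpoints within 1 of each other, so the executions are 1-close under $d_H$.

*Timing in closed loop.* Let $t_0=0$ and let $t_j$ be the time of the $j$-th jump. At times $t_j$ and $t_j+1$ we have $v\ne z$. At time $t_j+2$ the controller is idle and $v=z$, so the next response starts. Hence

$$t_j=4j+D_j, \tag{2}$$

where $D_j$ is the total weight of the first $j$ edges. In $A$ we always have $D_j=0$. The loop output is constant on each of the nonempty intervals $[t_j,t_j+1]$ and $[t_j+2,t_{j+1}-1]$.

*Upper bound.* Take an execution of $A$ with $J$ jumps, ending at time $4J+o$ with $0\le o\le3$. Lift its $J$ edges by Lemma 1(i), choose a waiting loop next, and stop at time $t_J+o$. By (2), corresponding intervals of constant output have endpoints within $S(M)$ of each other. Thus $\delta_P\le\delta_H\le S(M)$.

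*Lower bound.* Suppose that $\delta_x(A,B)\le\tau<\infty$, where $x\in\{P,H\}$. Fix an integer $s\le S(M)$ and a complete legal round that reaches a counter sum of at least $s$. Let $\rho$ be the execution of $A$ that repeats this round $5\tau+4$ times, with $\tau+1$ waiting loops before each letter and after the last. Let $\pi$ be a $\tau$-close execution of $B$.

We first show that $\pi$ reads the letters of $\rho$ in order, even though closeness permits reordering. Call the set of times at which $\rho$ has read exactly $\ell$ letters *phase $\ell$*. Choose $m_\ell$ such that $[m_\ell-\tau,m_\ell+\tau]$ lies in that phase. Since $|\pi|\ge|\rho|-\tau$, the execution $\pi$ is defined at every $m_\ell$, and there it shows the display of phase $\ell$.

Up to time $m_0$, it shows only the initial display, so it reads no letter. Between $m_\ell$ and $m_{\ell+1}$, it shows only the displays of phases $\ell$ and $\ell+1$. Its letter count therefore passes from $\ell$ to $\ell+1$ modulo 3 without taking the value $\ell+2$. So it reads exactly one letter, and the display shows that this is the correct one.

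Every point of $A$ satisfies $t-4j\le3$. Applying this to the partner of the $j$-th jump point of $\pi$, and using (2), gives

$$D_j\le 5\tau+3. \tag{3}$$

By Lemma 1(ii), all $5\tau+4$ rounds have nonnegative weight, and each untracked round has weight at least 1. By (3), some round is tracked. During that round $D_j$ reaches at least $s$, so $s\le5\tau+3$. If $x=H$, then (1) gives $D_j\le\tau$, so $s\le\tau$. Taking the supremum over $s$ proves (b). ∎

### C. Consequences

**Corollary 1.** Let $x\in\{P,H\}$, and consider controllers satisfying Theorem 1(a). It is undecidable whether $\delta_x(T_1\circ\Delta,T_3\circ\Delta)$ is finite. No computable function of the sizes of the loops bounds its finite values.

*Proof.* Halting of two-counter machines is undecidable [5]. A machine with unbounded counters does not halt, while one with bounded counters either halts or repeats a configuration. Hence finiteness of $S(M)$ is undecidable, and the first claim follows from Theorem 1.

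A computable bound $f$ on the finite degrees would decide whether $S(M)$ is finite. One would run $M$ until it halts, repeats a configuration, or reaches a counter sum above $5f+3$. ∎

Thus every sound and decidable small-gain test must reject some conformant pairs of loops. This conclusion does not depend on the wording of the condition in [1]. (As printed, that condition asks for non-increasing $\gamma_i$ and non-decreasing $g$ with $g(\gamma_i(x))\ge x$ for all $x$, which is impossible. The corollary applies to any correction that yields a sound and decidable test.)

Rosenmann [3] defines the distance between two timed words with the same letters as the largest difference between corresponding times. Words with different letters are at distance $\infty$. The *conformance distance* from one timed language to another is the supremum, over words of the first, of the distance to the second. He leaves open whether its finiteness is decidable for timed automata.

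**Corollary 2.** Finiteness of the conformance distance is undecidable for nondeterministic one-clock timed automata.

*Proof.* Read $G_1$ and $G_3$ as timed automata with all locations accepting. An edge of weight $\omega$ takes exactly $4+\omega$ time units and emits the display of its target. Two paths emit the same untimed word exactly when they read the same letters and wait at the same places. Corresponding times then differ by $|D_j|$. By Lemma 1(i), the distance is at most $S(M)$. By Lemma 1(ii) and the repeated round used above, it is at least $S(M)$. ∎

## IV. Compositionality in real time

### A. Upper bounds for arbitrary systems

When the jump count is ignored, a finite degree is bounded in terms of the sizes of the systems.

**Theorem 2.** Let $|A|=a$ and $|B|=n$, let $B$ have $\kappa$ distinct outputs, and suppose that $\delta_R(A,B)<\infty$.

- (a) If the systems have no input, then $\delta_R(A,B)\le (n+2)^2/4+a+n$.
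- (b) For any input alphabet, $\delta_R(A,B)\le 4a\,2^{n^22^\kappa}$.

Both proofs stretch an execution of $A$, match the stretched execution, and then shrink the match. Because reordering is allowed, shrinking only has to preserve the set of outputs seen in each piece. Part (a) uses the following variant of a known bound on Hamiltonian walks [6].

**Lemma 2.** A directed walk that visits exactly $s$ vertices can be replaced by a walk of length at most $(s+2)^2/4$ with the same endpoints and the same vertex set.

*Proof.* Take a shortest such walk. Choose a longest block of consecutive positions with distinct vertices, and let it have $\ell$ positions. Mark these positions, both endpoints, and one occurrence of each of the other $s-\ell$ vertices.

No vertex repeats between two consecutive marks, the marks included, since otherwise we could delete a cycle and keep every marked vertex. Each gap therefore has at most $\ell-1$ edges. There are at most $s-\ell+2$ gaps outside the block, so the length is at most $(\ell-1)(s-\ell+3)\le(s+2)^2/4$. ∎

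*Proof of Theorem 2.* Put $\tau_0=\delta_R(A,B)$, and let $\rho$ be an execution of $A$ of length $m$.

(a) Let $W=\lfloor(n+2)^2/4\rfloor$ and $s_0=0$. As long as $s_i+W+a\le m$, two states of $\rho$ at times in $[s_i+W,s_i+W+a]$ coincide. Let $s_{i+1}$ be the earlier of the two times, and call the cycle between them *cycle $i+1$*. The resulting times $s_0,\dots,s_r$ cut $\rho$ into segments $0,\dots,r$. Segment $i$, together with cycles $i$ and $i+1$ when they exist, lies in

$$I_i=[s_i,\ s_i+W+a+n].$$

Fix $L>\tau_0+n$. At each $s_i$ with $i\ge1$, insert $2L$ copies of cycle $i$. Call the result $\rho^*$, and take a $\tau_0$-close execution $\pi^*$ of $B$. Cut $\pi^*$ at the midpoints of the insertions, all of which it reaches because $L>\tau_0$. This gives pieces $0,\dots,r$ with two properties:

- every point of segment $i$ has a partner in piece $i$;
- every point of piece $i$ has a partner in segment $i$, or in a copy of cycle $i$ or $i+1$.

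Each piece except possibly the last is longer than $n$, so it contains a cycle of length at most $n$.

Shrink every piece to length at most $W$ by Lemma 2, and concatenate the results. For $i=0,\dots,r-1$ in turn, insert into piece $i$ as few copies of its cycle as are needed to make it end no earlier than $s_{i+1}$. This is possible because the shrunken piece still visits the cycle's states, and it does not change the piece's vertex set.

By induction, piece $i$ starts in $[s_i,s_i+n-1]$. Indeed, before padding it ends by time $s_i+n-1+W\le s_{i+1}+n-1$, and padding overshoots $s_{i+1}$ by less than $n$. Hence piece $i$ lies in $I_i$.

The two properties above now give every point of $\rho$, and every point of the new execution, a partner in a common interval $I_i$. The two executions are therefore $(W+a+n)$-close.

(b) Define the *type* of an input word $w$ as the set of triples $(p,Y,p')$ such that $B$ has a path from $p$ to $p'$ that reads $w$ and shows exactly the set of outputs $Y$. There are at most $N=2^{n^22^\kappa}$ types. The type of a concatenation is determined by the types of its factors. Deleting the part between two prefixes of equal type shows that every type is represented by a word shorter than $N$.

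Let $d=aN$. Cut $\rho$ into $r=\max(1,\lfloor m/d\rfloor)$ blocks, all of length $d$ except the last, which is shorter than $2d$. In each block of length at least $d$, two different prefixes end in the same state and have the same type. Repeat the cycle between them until the block is longer than $\tau_0$. This preserves the block's type and its set of outputs. Moreover, every prefix of the stretched block has the type of a prefix of the original block.

Take an execution of $B$ that is $\tau_0$-close to the stretched execution, and cut it into $r$ pieces at the block boundaries. The indices of a block and a piece containing two partners differ by at most 1.

For $i<r$, replace piece $i$ by a path with the same endpoints and output set that reads the input of the original block $i$.

The last piece reads either a prefix of the last stretched input, or that input followed by a further word. The further word can be shortened to length less than $N$ without changing its type. In either case, the piece can be replaced by a path of length less than $3d$, with the same endpoints and output set, whose input is a prefix or an extension of the original last input.

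Every point still has a partner in a block or piece whose index differs from its own by at most 1. Such points are now at most $4d$ apart. ∎

Consequently $\delta_R$ is computable, given the table of output pairs that are within $\varepsilon$. For fixed $\tau$, a finite automaton that remembers the last $2\tau+1$ outputs recognizes the close pairs of executions, with the shorter one padded. So $\delta_R\le\tau$ is an inclusion of regular languages, and Theorem 2 bounds the values of $\tau$ to be tried.

### B. Matching examples with zero loop gain

Let $F(n)$ be the largest finite value of $\delta_R(T_1\circ T_2,T_3\circ T_2)$ when $\delta_H(T_1,T_3)\le1$, both loops have at most $n$ states, and there is no external input. Define $F^{\rm in}(n)$ in the same way, allowing an external input.

**Theorem 3.** As $n\to\infty$,

$$F(n)=\frac{n^2}{4}+O(n),\qquad F^{\rm in}(n)=2^{2^{\Theta(n)}}.$$

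The lower bounds hold with $T_2=\Delta$ and with *zero loop gain*, meaning that the signals $z$ that either controller can send do not depend on its inputs. A binary external input suffices for the second bound.

The examples exploit a difference between conformance and simulation. A matching execution may be chosen after the whole input is known, and a plant can prevent that choice by echoing it back.

**Lemma 3.** Let $A,B$ be non-blocking systems with the same input alphabet. There are controllers with zero loop gain and $\delta_H(T_1,T_3)\le1$ such that

$$\delta_R(T_1\circ\Delta,T_3\circ\Delta)=\delta_R(A,B).$$

The loops have at most $|A|+4$ and $|B|+7$ states.

*Proof.* At times $0,1,2,3$, both controllers output a new value $y=*$, more than $\varepsilon$ away from all outputs of $A$ and $B$. Their first four transitions have no jumps.

The controller $T_1$ sends $z=0,0,1,1,\dots$. At time 4 it starts running $A$ on the external input, showing the output of $A$ as $y$.

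The controller $T_3$ chooses a bit $g$ on its first transition and sends $z=0,g,1,1,\dots$. At time 4 it starts running $A$ if $v_3\ne g$, and $B$ if $v_3=g$.

To match an execution of $T_1$ in open loop, choose $g=1-v_3$, or $g=0$ if the execution ends before time 4. The outputs can then differ only at time 1. If they do, the two points at time 1 have partners at times 0 and 2. Thus $\delta_H(T_1,T_3)\le1$.

In closed loop $v_3=z_1=g$, so $T_3$ always runs $B$. From time 4 on, $z=v=1$ and the plant's state is constant, which gives the state counts.

The value $*$ occurs only before time 4. Two loop executions can therefore be $\tau$-close only if their parts from time 4 on are $\tau$-close. The converse holds on choosing $g=0$, which makes the earlier outputs identical. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 2, since $\kappa\le n$.

For the lower bounds, let $A_h$ be the system that ignores its input, shows a blank at time 0, shows $h$ distinct symbols at times $1,\dots,h$, and shows blanks from then on. It has $h+2$ states. None of the systems below jumps.

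The degree $\delta_R(A_h,B)$ is finite if $B$ starts with a blank and there is a time $T\ge h$ such that, on every input, $B$ can do each of the following:

1. for any $i<h$, show exactly the first $i$ symbols, besides blanks, in an execution of length at most $T$;
2. show exactly the $h$ symbols, besides blanks, by time $T$, and then show blanks forever.

Indeed, to match an execution of length $m<h$, use the first option with $i=m$. Otherwise use the second, up to time $\max(m,T)$. Points up to time $T$ have partners up to time $T$, and later points are matched at the same time.

**No external input.** Let $B$ have a directed path of $k$ blank states. The first is initial and has a self-loop. The last has an edge to each of $k$ states that show the $k$ symbols of $A_k$, and each of these returns to the initial state.

The criterion above shows that $\delta_R(A_k,B)$ is finite. However, $B$ cannot show all the symbols before time $k+(k-1)(k+1)$, whereas $A_k$ shows them only up to time $k$. Thus $\delta_R(A_k,B)\ge k^2-1$. Lemma 3 with $k=\lfloor(n-7)/2\rfloor$ gives $F(n)\ge(n-8)^2/4-1$ for large $n$.

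**Binary external input.** Put $K=2^k$. Parse the input into *cells* $(b_i,c_i,x_i)$ of $k+2$ bits. Each cell has a data bit $b_i$, a carry bit $c_i$, and an address $x_i\in[0,K-1]$ written with its least significant bit first. A sequence of cells is *valid* if it obeys three rules.

- **(V1)** $x_{i+1}=x_i+1\pmod K$.
- **(V2)** If $x_{i+1}\ne0$, then $c_{i+1}=b_ic_i$. If $x_{i+1}=0$, then $c_{i+1}=1$ and $b_ic_i=0$.
- **(V3)** If $i<l$, $x_i=x_l$, and exactly one of $x_{i+1},\dots,x_l$ is zero, then $b_l=b_i\oplus c_i$.

Call $K$ consecutive cells with addresses $0,\dots,K-1$ a *row*, and read its data bits as a $K$-bit number. In a valid sequence, consider two consecutive rows that start after the first cell. By (V2), the first has the correct carries for adding 1 and does not overflow. By (V3), the second holds its successor.

A valid sequence of $K(2^K+2)$ cells would contain $2^K+1$ consecutive rows starting after the first cell, all holding distinct numbers. This is impossible. On the other hand, listing $0,1,\dots,2^K-2$ with the correct carries gives a valid word of length

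$$m=(k+2)K(2^K-1).$$

Take $A=A_{2k+1}$. Its first $2k$ symbols are the pairs $(\nu,\beta)\in[1,k]\times\{0,1\}$, and its last symbol is $\checkmark$.

The system $B$ may copy $A$ up to time $2k$ and then enter a sink with a new output. Alternatively, it shows blanks while tracking its position within the current cell, and at some cell boundary it launches one of three detectors. Only one detector is launched in an execution, and a detector that fails enters the sink.

- *Detector for (V1).* It computes the bits of $x_i+1$ while reading $x_i$. It remembers one of them, forgets its position, counts $k+2$ steps, and succeeds if the corresponding bit of $x_{i+1}$ differs.
- *Detector for (V2).* It reads two consecutive cells and succeeds if they violate the rule.
- *Detector for (V3).* It remembers $b_i\oplus c_i$, and shows $(\nu,\beta)$ on reading the value $\beta$ in bit $\nu$ of $x_i$. It then shows blanks until it selects a later cell $l$. There it shows $(\nu,1-\beta)$ on reading the value $\beta$ in bit $\nu$ of $x_l$. It succeeds if $b_l\ne b_i\oplus c_i$ and exactly one of $x_{i+1},\dots,x_l$ is zero.

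The first two detectors show blanks while working, and show all $2k$ pairs after succeeding. Every successful detector finishes by showing $\checkmark$ and then blanks forever. At any time, $B$ needs one counter of range $O(k)$ and a bounded number of bits, so $|B|=O(k)$.

The third detector never stores or compares the two addresses. The conformance relation makes the comparison, because *this detector shows all $2k$ pairs if and only if $x_i=x_l$*. It follows that an execution of $B$ showing all $2k+1$ symbols has read a violation before it shows $\checkmark$. Conversely, any violation lets $B$ show all the symbols within $O(k)$ further steps.

Every input has a violation among its first $K(2^K+2)$ cells. Together with the copying option, this verifies the finiteness criterion, so $\delta_R(A,B)<\infty$.

Now let $A$ read the valid word of length $m$. A close execution of $B$ must show all the symbols, so it shows $\checkmark$ only after time $m$. The partner of that point is at time $2k+1$. Hence

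$$\delta_R(A,B)\ge m-2k\ge2^{2^k}.$$

Lemma 3 turns this pair into loops with $O(k)$ states, which proves $F^{\rm in}(n)\ge2^{2^{\Omega(n)}}$. ∎

**About the number of outputs.** The last example needs a growing output set. For a fixed number of outputs, Theorem 2(b) gives a bound that is only singly exponential in $n^2$.

## V. Related works

The composition problem is from [1], which builds on the approximate simulations of Julius and Pappas [7]. Later small-gain results, such as [8], also give sufficient conditions in terms of simulation functions. Timed simulation distances can be computed to any precision [9], [10]. Corollary 2 concerns the corresponding trace distance, for which Rosenmann [3] decides a restricted version of finiteness.

The closest antecedents of Theorem 1 are the undecidability of bounded universality for one-counter nets [4], of blind energy games with unknown initial credit [11], and of resynchronizability of transducers [12]. Repeating a computation and charging for false accusations is an idea from [4] and [11]. In those problems, all runs read exactly the same word. Theorem 1 also covers $d_P$, under which neither order nor jump counts must agree. It further obtains the exact value $S(M)$ from feedback around mutually similar controllers.

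Asarin, Basset and Degorre [13] study a distance on timed words that permits reordering in the same way as $d_R$. Finiteness of $\delta_R$ is a boundedness problem of the kind treated by regular cost functions [14], and pumping by types is a standard tool there. The contribution of Section IV is the matching upper and lower bounds, and their realization by conformant controllers.

A tight quadratic bound for a different quantity, the Hamming distance between transducers, appears in [15]. Checking a long computation by detecting its errors goes back to Meyer and Stockmeyer [16]. Lemma 3 is in the spirit of the Brock–Ackerman anomaly for nondeterministic dataflow [17].

## VI. Conclusions

For finite nondeterministic systems with unit-time transitions, the possible strength of a composition theorem depends on how time is measured. In hybrid time, no decidable criterion is exact and no computable bound covers all conformant loops, even for mutually similar controllers. In real time, the degree is computable. Its largest finite value is $n^2/4+O(n)$ without inputs and doubly exponential with them, and conformance of the controllers at zero loop gain improves neither order. The constant in the top exponent of $F^{\rm in}(n)$ remains open, as does the exact growth rate for a fixed number of outputs.

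## References

[1] H. Abbas and G. Fainekos. Towards composition of conformant systems. arXiv:1511.05273, 2015.

[2] H. Abbas, H. Mittelmann, and G. Fainekos. Formal property verification in a conformance testing framework. MEMOCODE, 2014.

[3] A. Rosenmann. On the distance between timed automata. arXiv:1909.10489, 2019.

[4] S. Almagor, U. Boker, P. Hofman, and P. Totzke. Parametrized universality problems for one-counter nets. arXiv:2005.03435, 2020.

[5] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[6] T.-P. Chang and L.-D. Tong. The hamiltonian numbers in digraphs. *J. Combinatorial Optimization*, 2013.

[7] A. A. Julius and G. J. Pappas. Approximate equivalence and approximate synchronization of metric transition systems. CDC, 2006.

[8] M. Rungger and M. Zamani. Compositional construction of approximate abstractions of interconnected control systems. arXiv:1507.05014, 2015.

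[9] T. A. Henzinger, R. Majumdar, and V. S. Prabhu. Quantifying similarities between timed systems. FORMATS, 2005.

[10] K. Chatterjee and V. S. Prabhu. Quantitative timed simulation functions and refinement metrics for timed systems. arXiv:1212.6556.

[11] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, and S. Toruńczyk. Energy and mean-payoff games with imperfect information. CSL, 2010.

[12] D. Kuperberg and J. Martens. Regular resynchronizability of origin transducers is undecidable. MFCS, 2020.

[13] E. Asarin, N. Basset, and A. Degorre. Distance on timed words and applications. FORMATS, 2018.

[14] T. Colcombet. The theory of stabilisation monoids and regular cost functions. ICALP, 2009.

[15] L. Dartois, P.-C. Héam, I. Jecker, and S. Vescovo. Hamming distance between finite transducers. MFCS, 2026.

[16] A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. Symposium on Switching and Automata Theory, 1972.

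[17] J. D. Brock and W. B. Ackerman. Scenarios: a model of non-determinate computation. *Formalization of Programming Concepts*, 1981.
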